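\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sf}{\mathfrak{S}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Entailment Cones by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entailment cones are a standard way to represent a hierarchy in hyperbolic
space. Ganea, B\'ecigneul and Hofmann found in closed form the widest
symmetric cones that define a partial order. We give a short proof of their
theorem, in both hyperbolic and Euclidean space, by completing the square in
the law of cosines. The optimal cone at $x$ then becomes the set of $y$ with
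$d(x,y)\le\tau(y)-\tau(x)$ for an explicit radial function $\tau$, so that
transitivity is the triangle inequality. The same identity, read at two points
of one geodesic, gives optimality. The argument characterizes all transitive
apertures and needs no continuity assumption.
\end{abstract}

\section{Introduction}

A hierarchy is a partial order, and an embedding of it should make that order
visible in the geometry. Order embeddings \citep{vendrov} do this by attaching
to each point a translated orthant that holds its descendants. Entailment cones
\citep{ganea} replace the orthant by a circular geodesic cone pointing away
from the origin of the Poincar\'e ball. They have since been adopted in other
settings, including vision--language models \citep{desai}.

The construction rests on the main theorem of \citet{ganea}, which is stated in
three parts (their Lemma~2 and Theorems~3 and~4). Let $\psi(r)$ be the
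half-aperture of the cones at Euclidean norm $r$, assumed continuous. If the
cones are nested, then first $\psi\le\pi/2$, and second
$h(r)=\frac{r}{1-r^2}\sin\psi(r)$ is non-increasing. Third, the choice
$\psi(r)=\arcsin(K(1-r^2)/r)$, which makes $h$ constant, does give nested
cones, and is therefore optimal. The original proof of the first part combines
a planar configuration of auxiliary points with a limit along the border of a
cone, which uses the continuity of $\psi$. The second part takes a further lemma
and the law of sines. The proof of the third is described as similar and is not
written out.

Later work explains the third part by identifying the cones with other objects.
\citet{suzuki} relate them to disks on a sphere. The simplest proof we know is
due to \citet{yu}. They show that the cones are the penumbral shadows cast by a
luminous ball around the origin, whose aperture they compute by the law of
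sines. They prove that shadows are nested by passing to the geodesic plane
through three points and using the convexity of the ball. In Euclidean space,
the analogous order outside a convex body was shown to be transitive by
\citet{py}, using separating hyperplanes. These arguments concern a given family
of cones, so optimality still has to be proved separately as above.

We obtain all three parts from one identity. This note contributes the
following:
\begin{itemize}
\item We rewrite membership in an optimal cone as
$d(x,y)\le\tau_K(y)-\tau_K(x)$. Transitivity follows by adding two such
inequalities. No shadows, spherical disks, convexity or reduction to a plane
are needed.
\item We prove the two necessary conditions together, with one geodesic and one
comparison of angles. The law of sines and the continuity of $\psi$ are not
used.
\item We show in a few more lines that these two conditions are also
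sufficient. The same proofs cover the Euclidean case.
\end{itemize}

Two ideas are borrowed. Orders of the form $d(x,y)\le\tau(y)-\tau(x)$ are
classical in variational analysis \citep{brondsted,ekeland}. As the order of
formal disks, they also underlie the work of \citet{suzuki}, where the metric
attached to entailment cones is that of a sphere. Here $d$ is the distance of
the embedding space itself, and we have not seen the cones described in this
way. The idea of testing a child's cone against a border ray of its parent is
from \citet[Appendix~E]{ganea}.

\section{Mathematical preliminaries}\label{sec:prelim}

This section lists the textbook facts that the proofs use; see \citet{lee} and
\citet{ratcliffe}.

\paragraph{Notations.} Throughout, $n\ge2$ and $O$ is the origin. The symbols
$\|\cdot\|$ and $\inp{\cdot}{\cdot}$ are Euclidean, $d$ is the geodesic
distance, and $\rho(x):=d(O,x)$.

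\subsection{Differential geometry}

\paragraph{Geodesics.} In hyperbolic and in Euclidean space, every exponential
map $\exp_x$ is a diffeomorphism onto the whole space. Thus each $y\ne x$ equals
$\exp_x(d(x,y)v)$ for a unique unit tangent vector $v$ at $x$, and $v$ depends
continuously on $y$. This vector is minus the Riemannian gradient of
$d(\cdot,y)$ at $x$.

\subsection{Hyperbolic geometry}

\paragraph{Poincar\'e ball.} The ball $\D^n=\{x\in\R^n:\|x\|<1\}$ carries the
Euclidean metric tensor multiplied by $4/(1-\|x\|^2)^2$. Angles between tangent
vectors are therefore Euclidean. Distances satisfy
\begin{equation}\label{eq:dist}
\cosh d(x,y)=1+\frac{2\|x-y\|^2}{(1-\|x\|^2)(1-\|y\|^2)}.
\end{equation}
In particular,
\begin{equation}\label{eq:H}
H(x):=\cosh\rho(x)=\frac{1+\|x\|^2}{1-\|x\|^2},\qquad
\sinh\rho(x)=2\sigma(\|x\|),\quad\text{where }\sigma(r):=\frac{r}{1-r^2}.
\end{equation}
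Both $H$ and $\sigma$ increase strictly with the norm.

\paragraph{Law of cosines.} Let $\gamma:\R\to\D^n$ be a unit-speed geodesic with
$\gamma(0)=x\ne O$. We say that $\gamma$ \emph{leaves $x$ at angle}
$\theta\in[0,\pi]$ if $\dot\gamma(0)$ makes the angle $\theta$ with the outward
vector $x$. Writing $\rho=\rho(x)$, we have
\begin{equation}\label{eq:cos}
H(\gamma(t))=\cosh\rho\,\cosh t+\sinh\rho\,\cos\theta\,\sinh t
\qquad(t\in\R).
\end{equation}
This is the law of cosines in the possibly degenerate triangle $Ox\gamma(t)$,
whose angle at $x$ is $\pi-\theta$ for $t>0$ and $\theta$ for $t<0$.

\section{Transitive Cones in the Poincar\'e Ball}\label{sec:cones}

\paragraph{Angular cones.} For $x\ne O$ and $y\ne x$, let $\Xi(x,y)$ be the
angle at which the geodesic from $x$ to $y$ leaves $x$. \citet{ganea} impose
four requirements on a family of cones.

\medskip\noindent\textbf{1) Axial symmetry.} Each cone has the form
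$C(x,\theta):=\{x\}\cup\{y\ne x:\Xi(x,y)\le\theta\}$.

\medskip\noindent\textbf{2) Rotation invariance.} The cone at $x$ is
$\Sf_x:=C(x,\psi(\|x\|))$ for a function $\psi:J\to[0,\pi)$. We allow the set
$J\subseteq(0,1)$ of admissible norms to be arbitrary.

\medskip\noindent\textbf{3) Continuity.} The function $\psi$ is continuous. We
do \emph{not} assume this.

\medskip\noindent\textbf{4) Transitivity.} Whenever $\|x\|,\|y\|\in J$ and
$y\in\Sf_x$, we have $\Sf_y\subseteq\Sf_x$. In this case we call $\psi$
\emph{transitive}.

\paragraph{Completing the square.} For $k\ge0$ and $u\in\R$, put
\[
F(k,u):=\sqrt{1+4k^2}\,\cosh u .
\]
This function is continuous, even in $u$, strictly increasing in $k$ and in
$|u|$, and tends to infinity with $|u|$. After the next lemma, these are the only
properties of $F$ that we use.

\begin{lemma}\label{lem:square}
Let $\gamma$ leave $x\ne O$ at angle $\theta$, and put
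$k=\sigma(\|x\|)\sin\theta$. There is a real number $\tau$, of the same sign as
$\cos\theta$, such that
\begin{gather}
H(\gamma(t))=F(k,\tau+t)\qquad\text{for all }t\in\R,\label{eq:square}\\
C(x,\theta)=\{y: H(y)\ge F(k,\tau+d(x,y))\}.\label{eq:member}
\end{gather}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:square}.
\end{proof}

Geometrically, $k$ measures how close $\gamma$ comes to $O$, and $-\tau$ is the
time of closest approach.

\paragraph{The optimal aperture.} Fix $K\ge0$ and let
$X_K:=\{x\ne O:\sigma(\|x\|)\ge K\}$. For $x\in X_K$ of norm $r$, define
\[
\psi_K(r):=\arcsin\frac{K}{\sigma(r)},\qquad \Sf^K_x:=C(x,\psi_K(r)).
\]

\begin{theorem}\label{thm:metric}
For each $x\in X_K$ there is a unique $\tau_K(x)\ge0$ with
$F(K,\tau_K(x))=H(x)$. Every $y\in\Sf^K_x$ has $\|y\|\ge\|x\|$, and
\begin{equation}\label{eq:metric}
\Sf^K_x=\{y\in X_K:\ d(x,y)\le\tau_K(y)-\tau_K(x)\}.
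\end{equation}
Consequently $\psi_K$ is transitive.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:metric}.
\end{proof}

The equation defining $\tau_K(x)$ is the hyperbolic Pythagorean theorem. It says
that $\tau_K(x)$ is the length of a tangent from $x$ to the ball of hyperbolic
radius $\sinh^{-1}(2K)$ around $O$, which is the light source of \citet{yu}. The
proofs do not use this interpretation.

We can now state the main result.

\begin{theorem}\label{thm:main}
A function $\psi:J\to[0,\pi)$ is transitive if and only if $\psi\le\pi/2$ and
$h(r):=\sigma(r)\sin\psi(r)$ is non-increasing on $J$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Optimal cones]\label{cor:opt}
On $J=(0,1)$, the only transitive function is $\psi=0$. On $J=[\epsilon,1)$ with
$\epsilon>0$, every transitive $\psi$ satisfies $\psi\le\psi_K$, with equality at
$\epsilon$, where $K:=h(\epsilon)\le\sigma(\epsilon)$. Conversely, $\psi_K$ is
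transitive on $[\epsilon,1)$ whenever $0\le K\le\sigma(\epsilon)$.
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:opt}.
\end{proof}

Hence the pointwise largest transitive aperture with a given value at $\epsilon$
is
\[
\psi_K(r)=\arcsin\Big(K\,\frac{1-r^2}{r}\Big),
\]
and the constraint $K\le\sigma(\epsilon)$, solved for $\epsilon$, reads
$\epsilon\ge 2K/(1+\sqrt{1+4K^2})$. This is the closed form of \citet{ganea}.

For completeness we also derive their coordinate formula for $\Xi$ (their
Theorem~5), which makes the membership test $\Xi(x,y)\le\psi_K(\|x\|)$ explicit.
Nothing above depends on it.

\begin{theorem}\label{thm:angle}
For $x,y\in\D^n$ with $x\ne O$ and $y\ne x$,
\[
\cos\Xi(x,y)=\frac{\inp{x}{y}(1+\|x\|^2)-\|x\|^2(1+\|y\|^2)}
{\|x\|\,\|x-y\|\sqrt{1+\|x\|^2\|y\|^2-2\inp{x}{y}}}.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:angle}.
\end{proof}

\paragraph{Euclidean cones.} In $\R^n$, let norms range over $(0,\infty)$ in
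place of $(0,1)$, and put
\[
H(x):=\|x\|^2,\qquad \sigma(r):=r,\qquad F(k,u):=k^2+u^2 .
\]
These functions have all the qualitative properties listed above. With
$\rho=\|x\|$, the law of cosines reads
\begin{equation}\label{eq:eucl}
H(\gamma(t))=\rho^2+2\rho t\cos\theta+t^2=(\rho\sin\theta)^2+(\rho\cos\theta+t)^2,
\end{equation}
which is Eq.~\ref{eq:square} with $\tau=\rho\cos\theta$.
Appendices~\ref{app:square}--\ref{app:opt} apply to both geometries, so
Theorems~\ref{thm:metric} and~\ref{thm:main} and Corollary~\ref{cor:opt} hold in
$\R^n$. Thus $\psi$ is transitive exactly when $\psi\le\pi/2$ and $r\sin\psi(r)$
is non-increasing.\footnote{The word ``non-decreasing'' in the Euclidean
paragraph of \citet{ganea} should read ``non-increasing''.} The optimal aperture
is $\arcsin(K/r)$, and for $x,y\in X_K$,
\[
y\in\Sf^K_x\iff\|x-y\|\le\sqrt{\|y\|^2-K^2}-\sqrt{\|x\|^2-K^2}.
\]
Here $\Xi(x,y)$ is simply the angle between $x$ and $y-x$, so its cosine is
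$(\|y\|^2-\|x\|^2-\|x-y\|^2)/(2\|x\|\,\|x-y\|)$.

\section{Conclusion}

Both the transitivity and the optimality of entailment cones follow from the law
of cosines written as a completed square. In this form, a point $y$ descends
from $x$ exactly when the gain in the depth $\tau_K$ from $x$ to $y$ is at least
the distance between them. Whether the violation
$\max(0,d(x,y)+\tau_K(x)-\tau_K(y))$ is a useful training energy is an empirical
question that we have not examined.

\appendix

\section{Proof of Lemma~\ref{lem:square}}\label{app:square}
\begin{proof}
By Eq.~\ref{eq:H},
$\cosh^2\rho-\sinh^2\rho\cos^2\theta=1+\sinh^2\rho\sin^2\theta=1+4k^2$. So there
is a real $\tau$, of the same sign as $\cos\theta$, with
\[
\cosh\rho=\sqrt{1+4k^2}\,\cosh\tau,\qquad
\sinh\rho\,\cos\theta=\sqrt{1+4k^2}\,\sinh\tau .
\]
The addition formula for $\cosh$ turns Eq.~\ref{eq:cos} into
Eq.~\ref{eq:square}. In $\R^n$ this step is Eq.~\ref{eq:eucl}.

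Both sets in Eq.~\ref{eq:member} contain $x$. For $y\ne x$, take $t=d(x,y)>0$ in
the law of cosines. Its right-hand side is strictly decreasing in the angle. It
equals $H(y)$ at the angle $\Xi(x,y)$, and $F(k,\tau+t)$ at the angle $\theta$.
Hence $\Xi(x,y)\le\theta$ if and only if $H(y)\ge F(k,\tau+t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:metric}}\label{app:metric}
\begin{proof}
Apply Lemma~\ref{lem:square} with $\theta=\psi_K(\|x\|)\le\pi/2$. Then $k=K$,
$\tau\ge0$ and $F(K,\tau)=H(x)$. Since $F(K,\cdot)$ is strictly increasing on
$[0,\infty)$, this $\tau$ is the unique solution $\tau_K(x)$.

By Eq.~\ref{eq:member}, every $y\in\Sf^K_x$ has $H(y)\ge H(x)$, so
$\|y\|\ge\|x\|$ and $y\in X_K$. For $y\in X_K$, the condition in
Eq.~\ref{eq:member} reads $F(K,\tau_K(y))\ge F(K,\tau_K(x)+d(x,y))$, that is,
$\tau_K(y)\ge\tau_K(x)+d(x,y)$. This proves Eq.~\ref{eq:metric}.

If $y\in\Sf^K_x$ and $z\in\Sf^K_y$, then
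\[
d(x,z)\le d(x,y)+d(y,z)\le\tau_K(z)-\tau_K(x),
\]
so $z\in\Sf^K_x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Necessity.} Let $r\le r'$ in $J$, with equality allowed. Take $x$ of norm
$r$ and a geodesic $\gamma$ leaving $x$ at angle $\psi(r)$. By
Lemma~\ref{lem:square}, $H(\gamma(t))=F(h(r),\tau+t)$. As $\tau+t$ runs from
$|\tau|$ to $\infty$, this value runs from $H(x)$ to $\infty$. So there is
$s\ge0$ with $\tau+s\ge0$ such that $y:=\gamma(s)\in\Sf_x$ has norm $r'$.

Let $\theta$ be the angle at which $t\mapsto\gamma(s+t)$ leaves $y$.
Lemma~\ref{lem:square} at $y$ gives a number $\tau'$, of the same sign as
$\cos\theta$, with
\[
F(\sigma(r')\sin\theta,\ \tau'+t)=F(h(r),\ \tau+s+t)\qquad\text{for all }t\in\R .
\]
The two sides have the same minimizer, so $\tau'=\tau+s\ge0$, and they have the
same minimum value. Therefore
\begin{equation}\label{eq:clairaut}
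\theta\le\pi/2\qquad\text{and}\qquad\sigma(r')\sin\theta=h(r).
\end{equation}
(The equality is Clairaut's classical relation.)

We claim that $\psi(r')\le\theta$. The point $z:=\gamma(s+1)$ has
$\Xi(x,z)=\psi(r)<\pi$ and $\Xi(y,z)=\theta$. Since $n\ge2$, tilting
$\dot\gamma(0)$ away from the outward direction gives points $z'$ arbitrarily
close to $z$ with $\Xi(x,z')>\psi(r)$, so that $z'\notin\Sf_x$. If
$\theta<\psi(r')$, then all points close enough to $z$ lie in $\Sf_y$, because
$\Xi(y,\cdot)$ is continuous at $z$. This contradicts $\Sf_y\subseteq\Sf_x$ and
proves the claim.

With Eq.~\ref{eq:clairaut}, the claim gives $\psi(r')\le\pi/2$ and
$h(r')\le\sigma(r')\sin\theta=h(r)$. Since $r=r'$ is allowed, the first bound
holds on all of $J$.

\medskip
\emph{Sufficiency.} Let $y\in\Sf_x$ with $\|x\|,\|y\|\in J$, and put
$K=h(\|x\|)$. Then $x\in X_K$, and $\Sf_x=\Sf^K_x$ because $\psi\le\pi/2$. By
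Theorem~\ref{thm:metric}, $\|y\|\ge\|x\|$. Hence $h(\|y\|)\le K$, which means
$\psi(\|y\|)\le\psi_K(\|y\|)$. By Theorem~\ref{thm:metric} again,
$\Sf_y\subseteq\Sf^K_y\subseteq\Sf^K_x=\Sf_x$.
\end{proof}

\section{Proof of Corollary~\ref{cor:opt}}\label{app:opt}
\begin{proof}
Let $\psi$ be transitive and let $\epsilon\le r$ lie in $J$.
Theorem~\ref{thm:main} gives $\psi(r)\le\pi/2$ and
$\sigma(r)\sin\psi(r)\le h(\epsilon)\le\sigma(\epsilon)$. With $K=h(\epsilon)$,
this says that $\psi(r)\le\psi_K(r)$, and equality holds at $r=\epsilon$. If $J$
contains arbitrarily small $\epsilon$, then $\sigma(\epsilon)\to0$ forces
$\psi(r)=0$. The converse statement is part of Theorem~\ref{thm:metric}.
\end{proof}

\section{Proof of Theorem~\ref{thm:angle}}\label{app:angle}
\begin{proof}
Write $a=\|x\|^2$, $b=\|y\|^2$, $p=\inp{x}{y}$ and $q=\|x-y\|^2=a+b-2p$. The
geodesic from $x$ to $y$ starts along minus the gradient of $d(\cdot,y)$. By
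Eq.~\ref{eq:dist} and conformality, this is the direction of minus the Euclidean
gradient in $x$ of $q/(1-a)$, which is a positive multiple of
$w:=(1-a)(y-x)-qx$. Now
\begin{align*}
\inp{w}{x}&=(1-a)(p-a)-qa=p(1+a)-a(1+b),\\
\|w\|^2&=q\big[(1-a)^2-2(1-a)(p-a)+qa\big]=q\,(1+ab-2p),
\end{align*}
and $\cos\Xi(x,y)=\inp{w}{x}/(\|w\|\,\|x\|)$.
\end{proof}

\end{document}
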